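# Sharp Horizon-Free Stability Bounds for Risk-Averse Dynamic Linear Programming Games without Side Bets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbitrarily slight risk aversion can empty the strong sequential core of a dynamic linear programming game. We ask whether this instability accumulates over time. We assume that the one-period probabilities behind the players' risk measures agree within a factor $1+\epsilon$, that efficient risk sharing needs no side bets, and that the associated risk-neutral problems are solvable. Then, for any horizon and any number of players, every coalitional defection is deterred by charging each defector $\sqrt{2\epsilon}$ times the worst-case standard deviation of her total bill at dual prices. The constant $\sqrt2$ is optimal as $\epsilon\to0$. With $n$ players, $T$ periods and $\epsilon\le1/2$, the worst-case least core value per unit of gross bill is of order $\min\{1,\epsilon T,\epsilon\sqrt{T\ln n},\sqrt{\epsilon\ln n}\}$, a quantity that stops growing after $1/\epsilon$ periods. Both bounds can fail when side bets are needed. We apply the results to newsvendor games with forecast updates.

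**Keywords:** cooperative game, stochastic linear program, risk measure, least core

## 1 Introduction

Firms that pool risk agree that the lucky will compensate the unlucky. Once luck is revealed, the lucky may prefer to leave. The *strong sequential core* consists of the cost allocations under which no coalition ever wishes to do so. Toriello and Uhan (2017) studied this set for *dynamic linear programming games*, in which players with nested coherent risk measures share the cost of a multistage stochastic linear program. They showed that it can be empty even when there is a single random event and the players are almost risk neutral.

Emptiness does not tell us how much it takes to hold a partnership together. With a single random event, slight risk aversion creates only a slight incentive to defect. We ask what happens when there are many events: *does instability accumulate over the horizon?*

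There is good reason to expect that it does. Each period brings a new opportunity to defect, and nested risk measures compound. A player who distorts one-period probabilities by a factor $1+\epsilon$ can distort the probability of a path by $(1+\epsilon)^T$, and over a long horizon she may behave almost like a worst-case optimizer. Indeed, we will see that the usual dual allocation can remain far from stable however small $\epsilon$ is.

Nevertheless, if efficient risk sharing needs no side bets, a different allocation keeps the incentive to defect at order $\sqrt\epsilon$ relative to the variability of the players' total bills. The horizon matters only through these bills.

### 1.1 Previous Related Work

Owen (1975) obtained core allocations for linear production games from dual prices. Xu and Veinott (2013) extended this approach to multistage stochastic programs with risk-neutral players. Risk aversion is also compatible with a non-empty core when coalitions can defect only at the outset (Csóka et al. 2009, Uhan 2015).

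When later defections are allowed (Kranich et al. 2005), the results we know concern exact non-emptiness (Habis and Herings 2011, Predtetchinski 2007, Toriello and Uhan 2017). Grabisch and Lorenzini (2026) survey cooperative games under uncertainty. Recently, Tam et al. (2026) characterized dynamic Pareto optima under time-consistent risk measures, and Armstrong (2026) studied multi-period mutual insurance that is immune to breakaway groups. Toriello and Uhan suggest studying dynamic versions of the least core (Maschler et al. 1979) and the $\alpha$-core (Faigle and Kern 1993), as well as the tradeoff between stability and optimality. We know of no earlier bounds on these quantities in their model.

We borrow three ideas from elsewhere. Sharing risk efficiently until a participation constraint binds is a standard rule in the theory of limited commitment (Ligon et al. 2002, Thomas and Worrall 1988), which has also considered advance payments (Gauthier et al. 1997) and group deviations (Genicot and Ray 2003). Determining prices jointly with a worst-case measure is familiar from risk-averse equilibrium models (Ferris and Philpott 2022). Finally, Neyman (2013) used entropy to bound the variation of martingales of probabilities, and concatenated binary martingales to show that his bound is tight. We use both of his arguments.

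### 1.2 Our Contributions

Our upper bounds hold under Assumption 2, which formalizes the three conditions in the abstract. Let $\sigma_i$ be the worst-case conditional standard deviation of player $i$'s total bill at dual prices. Let $M$ be the largest sum of the players' absolute bills, and set
$$\Lambda:=\min\left\{1,\ \epsilon T,\ \epsilon\sqrt{T\ln 2n},\ \sqrt{\epsilon\ln 2n}\right\}.$$

1. We show that exit fees of $\sqrt{2\epsilon}\,\sigma_i$ suffice for stability, and we give an explicit tradeoff between fees and suboptimality. The constant and the tradeoff curve are both asymptotically optimal as $\epsilon\to0$.

2. We show that the least core value is at most $2M\Lambda$. For all $n\ge2$, $T\ge1$ and $\epsilon\le1/2$, it can be at least $M\Lambda/75$.

3. For a common risk measure, non-negative dual allocations and $\epsilon\ln n<1$, we show that the $\alpha$-core is non-empty with $\alpha=(1-\sqrt{\epsilon\ln n})^{-2}$. The order of $\alpha-1$ is optimal when $\epsilon\ln n$ is small.

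Sections 2 and 3 give the model and our assumptions. Section 4 proves the upper bounds. Section 5 proves the lower bounds and shows that the assumption on side bets cannot be dropped. Section 6 treats newsvendor games, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Dynamic Linear Programming Games

We use the model of Toriello and Uhan (2017). Let $\mathcal T$ be a finite scenario tree with root $1$ and depth $T$. Node $t$ has parent $a(t)$, children $\mathcal D_t$ and subtree $\mathcal T_t$. The players are $N=\{1,\dots,n\}$, with $n\ge2$. For $y\in\mathbb R^N$ we write $y(U):=\sum_{i\in U}y_i$.

At each non-leaf node $r$, player $i$ has a non-empty closed convex set $\mathcal Q_i^r$ of distributions on $\mathcal D_r$. Her one-period and nested risk measures are
$$\rho_i^r(Y):=\max_{q\in\mathcal Q_i^r}\mathbb E_q[Y],\qquad \phi_i^r(X):=X^r+\rho_i^r\big([\phi_i^t(X)]_{t\in\mathcal D_r}\big).$$
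At a leaf, risk measures and expectations over children are read as zero.

A *solution* for coalition $U$, starting at node $r$ with given states $s_U^{a(r)}$, consists of actions $x_i^t\ge0$ and states $s_i^t\ge0$ such that
$$\sum_{i\in U}\big(A_i^tx_i^t+B_i^ts_i^{a(t)}-C_i^ts_i^t\big)=\sum_{i\in U}d_i^t\quad\text{for }t\in\mathcal T_r.\tag{1}$$
The states entering the root are fixed. An allocation $\xi$ *covers* the solution if $\xi^t(U)\ge\sum_{i\in U}(c_i^tx_i^t+h_i^ts_i^t)$ at every node. Let $f^r(U,s_U^{a(r)})$ be the infimum of $\sum_{i\in U}\phi_i^r(\xi_i)$ over all such solutions and allocations.

Given an allocation $\chi$ that covers a solution $(x,s)$ for $N$ starting at the root, the *excess* of $U$ at $r$ is
$$e^r(U):=\sum_{i\in U}\phi_i^r(\chi_i)-f^r(U,s_U^{a(r)}).$$
Note that $e^r(N)\ge0$. By Theorem 2 of Toriello and Uhan (2017), $\chi$ is in the strong sequential core exactly when no excess is positive.

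### 2.2 Entropy

For $y\in\mathbb R^m_{\ge0}$, let $H(y):=\sum_jy_j\ln(\|y\|_1/y_j)$, omitting zero terms. This function is continuous and non-decreasing, and $0\le H(y)\le\|y\|_1\ln m$. Write $\langle y\rangle:=y/\|y\|_1$, and let $\langle0\rangle$ be the uniform distribution.

Let $\mathrm{KL}(p,p'):=\sum_jp_j\ln(p_j/p'_j)$. For a random $y\geq 0$ with finitely many values, expanding the logarithm gives
$$H(\mathbb Ey)-\mathbb E H(y)=\mathbb E\big[\|y\|_1\,\mathrm{KL}(\langle y\rangle,\langle\mathbb Ey\rangle)\big],\tag{2}$$
where outcomes with $y=0$ contribute zero. We also use the standard Pinsker and Hellinger bounds
$$\mathrm{KL}(p,p')\ge\tfrac12\|p-p'\|_1^2,\qquad \mathrm{KL}(p,p')\ge\sum_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2.\tag{3}$$

## 3 Relaxations of the Strong Sequential Core

**Definition 1.** Let $\chi$ cover a solution $(x,s)$ for $N$. Each inequality below is required for all $r\in\mathcal T$ and $\varnothing\ne U\subseteq N$.

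(a) $\chi$ is *stable with exit fees* $\delta\in\mathbb R^N_{\ge0}$ if $e^r(U)\le\delta(U)$.

(b) $\chi$ is *stable with penalty* $\delta_0\ge0$ if $e^r(U)\le\delta_0$. The *least core value* is the infimum of $\delta_0$ over all solutions and allocations.

(c) $\chi$ is in the *$\alpha$-core* if $\sum_{i\in U}\phi_i^r(\chi_i)\le\alpha f^r(U,s_U^{a(r)})$.

The *loss* of $\chi$ is $\max_re^r(N)$.

An exit fee can be viewed as a deposit that is forfeited upon defection. Under (a), no coalition can pay its fees and still lower the risk of every member.

Let $\mathcal Q^r:=\bigcap_i\mathcal Q_i^r$, and define
$$\Pi:=\{\pi\in\mathbb R^{\mathcal T}:\pi^1=1,\ (\pi^t)_{t\in\mathcal D_r}\in\pi^r\mathcal Q^r\text{ for every non-leaf }r\}.$$
This is a compact convex set of probability measures on the tree. Let $\mathrm{LP}(\pi)$ be the problem of minimizing the expected cost under $\pi$ of a solution for $N$.

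**Assumption 2.** For a given $\epsilon>0$, the following hold.

(A1) *Bounded distortion:* At each non-leaf node $r$ we have $\mathcal Q^r\ne\varnothing$, and $0<q^t\le(1+\epsilon)\tilde q^t$ for all $q,\tilde q\in\bigcup_i\mathcal Q_i^r$ and $t\in\mathcal D_r$.

(A2) *No side bets:* At each non-leaf node $r$, every $Y\in\mathbb R^{\mathcal D_r}$ can be split as $Y=\sum_iY_i$ so that
$$\sum_i\rho_i^r(Y_i)=\max_{q\in\mathcal Q^r}\mathbb E_q[Y]\quad\text{and}\quad\sum_i|Y_i^t|=|Y^t|\ \text{ for }t\in\mathcal D_r.$$

(A3) *Solvability:* $\mathrm{LP}(\pi)$ has an optimal solution for every $\pi\in\Pi$.

For example, suppose all players use $(1-\mu)\mathbb E+\mu\,\mathrm{CVaR}$ with $0<\mu<1$, tail probability $\nu$ and a positive reference distribution. Then (A1) holds with $\epsilon=\mu/(\nu(1-\mu))$. Risk measures that can ignore a scenario entirely, as pure CVaR typically does, are excluded.

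Condition (A2) says that a cost can be shared efficiently without one player paying while another receives. It holds if at each node one player's set is contained in all the others, since she can take all of $Y$. In particular, it holds for a common risk measure.

It also holds for spectral risk measures with a common reference distribution $p$, by the usual layer construction (cf. Jouini et al. 2008). Here $\mathcal Q_i^r=\{q:q(I)\le\Gamma_i(p(I))\text{ for all }I\subseteq\mathcal D_r\}$ for concave distortions $\Gamma_i$. Assign each level $y\in\mathbb R$ to a player minimizing $\Gamma_i(p(Y>y))$, and set $Y_i:=\int_0^Y\mathbf 1[y\text{ is assigned to }i]\,dy$. The total risk is the spectral risk of $Y$ for the concave distortion $\min_i\Gamma_i$, whose set of distributions is $\mathcal Q^r$.

## 4 Dual Solutions and Approximate Stability

Assumption 2 is in force throughout this section.

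### 4.1 Properties of Dual Allocations

The dual constraints of $\mathrm{LP}(\pi)$ are
$$\lambda^tA_i^t\le\pi^tc_i^t,\qquad\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau-\lambda^tC_i^t\le\pi^th_i^t\qquad\text{for }i\in N,\ t\in\mathcal T.\tag{4}$$
Fix any compact convex set $\mathcal K$ of triples $(x,s,\lambda)$ that contains an optimal primal-dual pair for every $\pi\in\Pi$. A large ball will do, because basic primal solutions are finite in number and basic dual solutions are given by finitely many linear functions of $\pi$. Let $\Omega$ be the compact set of all $(\pi,x,s,\lambda)\in\Pi\times\mathcal K$ for which $(x,s,\lambda)$ is an optimal pair for $\mathrm{LP}(\pi)$.

Each point of $\Omega$ defines a *dual allocation*
$$\psi_i^t:=\frac1{\pi^t}\Big[\lambda^t\big(d_i^t-B_i^ts_i^{a(t)}\big)+\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau s_i^t\Big].$$
Player $i$'s *bill* $\Psi_i$ is the sum of $\psi_i^t$ along the realized path from the root to a leaf. We measure the scale of the game by
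$$\sigma_i^2:=\max_{\Omega}\max_{r\in\mathcal T}\mathrm{Var}_\pi(\Psi_i\mid r),\qquad M:=\max_\Omega\max_{\text{leaves}}\|\Psi\|_1.$$

Write $\pi^{t|r}:=\pi^t/\pi^r$ and $\mathbb E^r[X]:=\sum_{t\in\mathcal D_r}\pi^{t|r}X^t$. Define vectors in $\mathbb R^N$ by
$$w^r:=\sum_{t\in\mathcal T_r}\pi^{t|r}\psi^t,\qquad\bar w^r:=\mathbb E^r[w],\qquad\Delta^t:=w^t-\bar w^{a(t)}\quad(t\neq1).$$
The first lemma is the duality argument of Owen (1975) and Xu and Veinott (2013).

**Lemma 3.** *At every point of $\Omega$, $\psi^t(N)$ equals the cost of $(x,s)$ at node $t$, and $w^r(U)\le f^r(U,s_U^{a(r)})$ for all $r$ and $U$.*

*Proof.* By (1) and complementary slackness,
$$\pi^t\psi^t(N)=\sum_i\lambda^tA_i^tx_i^t+\sum_i\Big[\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau-\lambda^tC_i^t\Big]s_i^t=\pi^t\sum_i(c_i^tx_i^t+h_i^ts_i^t).$$
The sum defining $w_i^r$ telescopes to $\pi^rw_i^r=\sum_{t\in\mathcal T_r}\lambda^td_i^t-\lambda^rB_i^rs_i^{a(r)}$. Let $\xi$ cover any solution for $U$ starting at $r$ with states $s_U^{a(r)}$. Multiply that solution's equations (1) by $\lambda^t$, sum over $\mathcal T_r$ and apply (4). This gives $w^r(U)\le\sum_{t\in\mathcal T_r}\pi^{t|r}\xi^t(U)$. The right-hand side is at most $\sum_{i\in U}\phi_i^r(\xi_i)$, because every player's sets contain the conditional distributions of $\pi$. □

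**Lemma 4.** *At every point of $\Omega$ we have $\|\Delta^t\|_1\le2M$ for $t\ne1$, and for every node $r$,*
$$\sum_{t\in\mathcal T_r\setminus\{r\}}\pi^{t|r}(\Delta_i^t)^2\le\sigma_i^2,\qquad\sum_{t\in\mathcal T_r\setminus\{r\}}\pi^{t|r}\|\Delta^t\|_1^2\le2M^2\ln2n.$$

*Proof.* The vectors $\Delta^t$ are the increments of the martingale $\mathbb E_\pi[\Psi\mid t]$. This gives the first two claims.

For the third we follow Neyman (2013). At each leaf, write $\Psi$ as a convex combination of the $2n$ vertices of the $\ell_1$-ball of radius $M$. Let $y^t$ be the conditional expectation at $t$ of the vector of weights. Then $\|\Delta^t\|_1\le M\|y^t-y^{a(t)}\|_1$. By (2) and (3), at every non-leaf node $\tau$,
$$\mathbb E^\tau\big[\|\Delta\|_1^2\big]\le2M^2\big(H(y^\tau)-\mathbb E^\tau[H(y)]\big).$$
Weighted by $\pi^{\tau|r}$, the right-hand sides telescope to at most $2M^2H(y^r)\le2M^2\ln2n$. □

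### 4.2 Surcharges

Our allocations will share small shocks efficiently and large shocks only in part. The unshared part carries a risk premium, which we budget for as an extra cost. This cost changes the worst-case measure, which in turn changes the dual prices and the shocks. A fixed point resolves the circularity.

A *surcharge* is a continuous function $k:\Omega\to\mathbb R^{\mathcal T}_{\ge0}$ that vanishes at the leaves. Given a surcharge, let
$$K^r:=\sum_{t\in\mathcal T_r}\pi^{t|r}k^t,\qquad Z^r:=w^r(N)+K^r,$$
so that $Z^r=\psi^r(N)+k^r+\mathbb E^r[Z]$.

**Lemma 5.** *For every surcharge, there is a point of $\Omega$ at which*
$$\mathbb E^r[Z]=\max_{q\in\mathcal Q^r}\mathbb E_q[Z]\quad\text{for every non-leaf }r.\tag{5}$$

*Proof.* Extend $k$ continuously to $\Pi\times\mathcal K$ by Tietze's theorem. Map each $\omega=(\pi,x,s,\lambda)\in\Pi\times\mathcal K$ to the set of $(\pi',x',s',\lambda')\in\Pi\times\mathcal K$ such that $(x',s',\lambda')$ is an optimal pair for $\mathrm{LP}(\pi)$ and $\pi'$ maximizes
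$$\sum_t\pi'^t\Big[\sum_i(c_i^tx_i^t+h_i^ts_i^t)+k^t(\omega)\Big]\tag{6}$$
over $\Pi$. This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $\omega$, which lies in $\Omega$.

Keep the bracketed terms in (6) fixed, and replace the conditional distribution of $\pi$ at $r$ by any $q\in\mathcal Q^r$. The resulting measure is in $\Pi$, and by Lemma 3 the objective changes by $\pi^r(\mathbb E_q[Z]-\mathbb E^r[Z])$. Since $\pi$ is a maximizer and $\pi^r>0$, (5) follows. □

At this point, the same measure evaluates the surcharges and makes the shocks martingale increments. This is why no factor $(1+\epsilon)^T$ will appear. The next lemma turns an efficient *target* $\tilde z$ into an allocation that respects given *caps* $u$.

**Lemma 6.** *Fix a surcharge and a point of $\Omega$. Let $u^t\in\mathbb R^N$ satisfy $u^t(N)\ge Z^t$ for all $t$, and let $\tilde z^t\in\mathbb R^N$ satisfy $\tilde z^t(N)=Z^t$ for $t\ne1$. Suppose that at every non-leaf node $r$,*
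$$\sum_i\rho_i^r(\tilde z_i)=\mathbb E^r[Z],\tag{7a}$$
$$\epsilon\,\mathbb E^r\Big[\sum_i(\tilde z_i-u_i)^+\Big]\le k^r.\tag{7b}$$
*Then some allocation $\chi$ covers $(x,s)$ with equality and satisfies $\phi_i^r(\chi_i)\le u_i^r$ and $e^r(N)\le K^r$ for all $i$ and $r$.*

*Proof.* Choose any $z^1\le u^1$ with $z^1(N)=Z^1$. For $t\ne1$, choose $z^t$ with $z^t(N)=Z^t$ on the segment from the coordinatewise minimum of $\tilde z^t$ and $u^t$ to $u^t$. Then $z^t\le u^t$. The difference $y^t:=z^t-\tilde z^t$ sums to zero, and
$$\sum_i(y_i^t)^+=\sum_i(-y_i^t)^+\le\sum_i(\tilde z_i^t-u_i^t)^+.$$

Fix a non-leaf node $r$. Let $\overline q^t$ and $\underline q^t$ be the largest and smallest probabilities of child $t$ in $\bigcup_i\mathcal Q_i^r$. By (A1), $\overline q^t-\underline q^t\le\epsilon\pi^{t|r}$. Hence, by (7b),
$$\sum_i\rho_i^r(y_i)\le\sum_{t\in\mathcal D_r}\sum_i\big[\overline q^t(y_i^t)^+-\underline q^t(-y_i^t)^+\big]\le k^r.$$
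Subadditivity and (7a) now give $\sum_i\rho_i^r(z_i)\le\mathbb E^r[Z]+k^r$.

Set $\chi_i^r:=z_i^r-\rho_i^r(z_i)$ at every node. Then $\phi_i^r(\chi_i)=z_i^r$ by backward induction, and
$$\chi^r(N)\ge Z^r-\mathbb E^r[Z]-k^r=\psi^r(N).$$
By Lemma 3, $\chi$ covers $(x,s)$ and $e^r(N)\le Z^r-w^r(N)=K^r$. Finally, refund any overpayment, which cannot increase any player's risk. □

### 4.3 Implications for Stability

We repeatedly use the inequality
$$(y-\theta)^+\le y^2/(4\theta)\quad\text{for }y\in\mathbb R,\ \theta>0.\tag{8}$$

**Theorem 7.** *Under Assumption 2, for every $\beta\in(0,1]$ there is an allocation that is stable with exit fees*
$$\delta_i=(\beta+1/\beta)\sqrt{\epsilon/2}\;\sigma_i$$
*and has loss at most $\beta\sqrt{\epsilon/2}\,\sigma(N)$. In particular, exit fees of $\sqrt{2\epsilon}\,\sigma_i$ suffice.*

*Proof.* Let $\kappa:=\beta\sqrt{\epsilon/2}$ and $\gamma:=\epsilon/(4\kappa)$, so that $\delta_i=(2\gamma+\kappa)\sigma_i$. Apply Lemma 5 to the surcharge
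$$k^r:=\epsilon\,\mathbb E^r\Big[\sum_i(|\Delta_i|-\gamma\sigma_i)^+\Big].$$
Players with $\sigma_i=0$ have $\Delta_i=0$ and contribute nothing. For the others, (8) and Lemma 4 apply, and we obtain $K^r\le\epsilon\sigma(N)/(4\gamma)=\kappa\sigma(N)$. The caps $u^t:=w^t+\delta$ therefore satisfy $u^t(N)\ge Z^t$.

At a non-leaf node $r$, use (A2) to split
$$Y^t:=\Delta^t(N)+K^t-(\gamma+\kappa)\sigma(N),\quad t\in\mathcal D_r,$$
and set $\tilde z_i^t:=\bar w_i^r+(\gamma+\kappa)\sigma_i+Y_i^t$. Then $\tilde z^t(N)=Z^t$, and (7a) follows from (A2), translation invariance and (5).

Since the split has no side bets and $K^t\le\kappa\sigma(N)$,
$$\sum_i(Y_i^t)^+=(Y^t)^+\le\sum_i(\Delta_i^t-\gamma\sigma_i)^+.$$
Moreover, $\tilde z_i^t-u_i^t=Y_i^t-\Delta_i^t-\gamma\sigma_i$. Therefore
$$\sum_i(\tilde z_i^t-u_i^t)^+\le\sum_i\big[(\Delta_i^t-\gamma\sigma_i)^++(-\Delta_i^t-\gamma\sigma_i)^+\big]=\sum_i(|\Delta_i^t|-\gamma\sigma_i)^+,$$
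which gives (7b). Lemmas 6 and 3 yield an allocation with $e^r(U)\le\delta(U)$ and $e^r(N)\le\kappa\sigma(N)$. □

**Theorem 8.** *Under Assumption 2, the least core value is at most*
$$M\min\left\{2,\ 2\epsilon T,\ \epsilon\sqrt{2T\ln2n},\ \sqrt{2\epsilon\ln2n}\right\}\le2M\Lambda.$$

*Proof.* Fix $\theta\ge0$ and apply Lemma 5 to $k^r:=\epsilon\,\mathbb E^r[(\|\Delta\|_1-\theta)^+]$. At a non-leaf node $r$, split $Y^t:=\Delta^t(N)+K^t$ by (A2), and set $\tilde z_i^t:=\bar w_i^r+Y_i^t$. As before, $\tilde z^t(N)=Z^t$ and (7a) holds.

Let $g_i^t:=(\tilde z_i^t-w_i^t)^+=(Y_i^t-\Delta_i^t)^+$ for $t\ne1$, and let $g^1:=0$. For $t\ne1$,
$$g^t(N)\le(Y^t)^++\sum_i(-\Delta_i^t)^+\le K^t+\|\Delta^t\|_1.$$
Obtain $\hat g^t\ge0$ with $\hat g^t(N)=K^t+\theta$ by scaling $g^t$ down if its sum is too large, and by increasing it otherwise. The caps $u^t:=w^t+\hat g^t$ satisfy $u^t(N)\ge Z^t$ and, for $t\ne1$,
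$$\sum_i(\tilde z_i^t-u_i^t)^+=(g^t(N)-K^t-\theta)^+\le(\|\Delta^t\|_1-\theta)^+.$$
Thus (7b) holds, and Lemmas 6 and 3 give an allocation with $e^r(U)\le K^r+\theta$.

It remains to choose $\theta$ and apply Lemma 4.

- If $\theta=2M$, then $K^r=0$. This also settles the case $M=0$.
- If $\theta=0$, then $K^r\le2\epsilon TM$. By Cauchy–Schwarz, also $K^r\le\epsilon M\sqrt{2T\ln2n}$.
- If $\theta=M\sqrt{(\epsilon\ln2n)/2}>0$, then (8) gives $K^r\le\theta$. □

The last result of this section needs no scale parameter. Its sign condition holds, for instance, in games with no states, non-negative demands and free disposal, since then $\lambda\ge0$.

**Theorem 9.** *Suppose that Assumption 2 holds, the players have a common risk measure, $\psi\ge0$ throughout $\Omega$, and $\epsilon\ln n<1$. Then the $\alpha$-core is non-empty for $\alpha=(1-\sqrt{\epsilon\ln n})^{-2}$.*

*Proof.* Define $\theta>0$ by $\theta/(1+\theta)=\sqrt{\epsilon\ln n}$, so that $\alpha=(1+\theta)^2$. Apply Lemma 5 to
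$$k^r:=\frac\theta{\ln n}\big(H(\bar w^r)-\mathbb E^r[H(w)]\big),$$
which is non-negative by (2). Since $\bar w^r\le w^r$, backward induction gives $K^r\le\theta H(w^r)/\ln n\le\theta w^r(N)$. Hence $0\le Z^r\le(1+\theta)w^r(N)$.

Set $\tilde z^t:=Z^t\langle\bar w^{a(t)}\rangle$ and $u^t:=(1+\theta)Z^t\langle w^t\rangle\le\alpha w^t$. Positive homogeneity and (5) give (7a). For $y,y'\ge0$ we have
$$y'\le(1+\theta)y+(1+1/\theta)\big(\sqrt{y'}-\sqrt y\big)^2.$$
Combining this with (3) yields
$$\sum_i(\tilde z_i^t-u_i^t)^+\le\frac{(1+\theta)^2}\theta\,w^t(N)\,\mathrm{KL}\big(\langle w^t\rangle,\langle\bar w^{a(t)}\rangle\big).$$
Since $\epsilon(1+\theta)^2/\theta=\theta/\ln n$, identity (2) gives (7b). Lemmas 6 and 3 complete the proof. □

## 5 Tightness of the Bounds

In a *pooling game* there are no states, and coalition $U$ simply pays $d^t(U)$ at node $t$. Formally, (1) has a single row, with $A_i^t=c_i^t=(1,-1)$. Then (A3) holds, $\lambda=\pi$ and $\psi=d$, so each bill is the player's own total cost. For any covering allocation, the risks $z_i^r:=\phi_i^r(\chi_i)$ satisfy
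$$z^r(N)\ge d^r(N)+\sum_i\rho_i^r(z_i).\tag{9}$$

**Theorem 10.** *Fix $\beta\in(0,1]$ and $\mu\in(0,1)$. For every sufficiently small $\epsilon$, there is a pooling game satisfying Assumption 2 in which the total fee and the loss in Theorem 7 cannot both be reduced by the factor $\mu$. For $\beta=1$, no allocation in this game is stable with fees totaling at most $\mu\sqrt{2\epsilon}\,\sigma(N)$.*

*Proof.* Let
$$\zeta:=\frac{\epsilon}{2\beta^2}<1,\qquad\eta:=\frac{(1-\zeta)\epsilon}{2(1+\epsilon)},$$
and choose integers $T\ge\epsilon^{-2}$ and $m\ge1+1/\epsilon$. Note that $\eta m/(m-1)\le\epsilon/2$.

The root is *active* and has no cost. Each active node of depth less than $T$ has two active children, labeled $\uparrow$ and $\downarrow$, and one inactive child, which is a leaf. Player 1 pays $1$, $-1$ and $0$ at these children, respectively. The other $m$ players are *insurers*. They have no costs and are risk neutral with respect to
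$$p:=\big((1-\zeta)/2,\ (1-\zeta)/2,\ \zeta\big).$$
Player 1's set is the segment from $p$ to $p+(\eta,-\eta,0)$.

Assumption 2 holds, and $\sigma(N)^2=\sigma_1^2\le1/\zeta$. The total fee and the loss in Theorem 7 are therefore at most $1+\beta^2$ and $\beta^2$. If $U$ contains an insurer, then $f^r(U)=d^r(U)$: the insurer can take all costs, and Lemma 3 gives the reverse inequality.

Suppose an allocation has loss $L$ and is stable with fees $\delta$ of total $F$. Let $g^t:=d^t+\delta-z^t$, so that $g^t(N)=F-e^t(N)$. Stability says that $g^t(U)\ge0$ whenever $U$ contains an insurer. Summing this over the $m$ pairs $\{1,j\}$, and applying it to the set of all insurers, gives
$$-\frac{g^t(N)}{m-1}\le g_1^t\le g^t(N).$$
At a non-leaf node $r$, inequality (9) gives
$$e^r(N)\ge\mathbb E_p[e(N)]+\eta\big(z_1^\uparrow-z_1^\downarrow\big)=\mathbb E_p[e(N)]+\eta\big(2-g_1^\uparrow+g_1^\downarrow\big).$$

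Let $L_j$ be the minimum of $e^r(N)$ over the active nodes of depth $T-j$. Then $0\le L_j\le L\le F$, and the last two displays imply
$$L_{j+1}\ge(1-\zeta)L_j+2\eta-\frac\epsilon2(F-L_j)\ge L_j+2\eta-\frac\epsilon2F-\Big(\zeta-\frac\epsilon2\Big)L.$$
Summing over $j=0,\dots,T-1$ and dividing by $\epsilon T/2$, we obtain
$$F+\big(\beta^{-2}-1+2\epsilon\big)L\ge\frac{2(1-\zeta)}{1+\epsilon}.$$
The right-hand side tends to $2$ as $\epsilon\to0$. If $F\le\mu(1+\beta^2)$ and $L\le\mu\beta^2$, the left-hand side is at most $2\mu+2\epsilon$. If $\beta=1$ and $F\le2\mu$, it is at most $2\mu(1+2\epsilon)$. Both cases are impossible for small $\epsilon$. □

**Theorem 11.** *Let $n\ge2$, $T\ge1$ and $0<\epsilon\le1/2$. There is an $n$-player pooling game of depth at most $T$ that satisfies Assumption 2, has a common risk measure, non-negative costs and $M=1$, and has least core value at least $\Lambda/75$. Its $\alpha$-core is empty for $\alpha<1+\Lambda/75$.*

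*Proof.* Let $\eta:=\epsilon/(2+\epsilon)\in[2\epsilon/5,\epsilon/2]$. Set
$$T':=\min\{T,\lfloor1/(2\epsilon)\rfloor\},\qquad\ell:=\min\{T',\lfloor\log_2n\rfloor\},$$
and let $m$ be the largest odd integer not exceeding $T'/\ell$. Then $\ell m\ge T'/3$ and $\eta\ell m\le1/4$.

The tree records $\ell$ consecutive blocks of $m$ coin tosses. The majorities of the blocks form an $\ell$-bit string, which names one of $2^\ell$ players. That player pays $1$ at the leaf, and all other costs are zero. With $p$ denoting the fair coin, all players use
$$\rho(Y):=\mathbb E_p[Y]+\eta\,|Y^\uparrow-Y^\downarrow|/2.\tag{10}$$
Assumption 2 holds because $(1+\eta)/(1-\eta)=1+\epsilon$.

Let $w^r$ be the conditional distribution of the paying player under fair tosses. At a non-leaf node, put $\nu^r:=\|w^\uparrow-w^\downarrow\|_1/2$ and $V^r:=\nu^r+\mathbb E_p[V]$, with $V=0$ at the leaves. The number $\nu^r$ is the conditional probability that the next toss is pivotal in its block. Hence
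$$V^1=\ell m\binom{m-1}{(m-1)/2}2^{1-m}\ge\ell\sqrt{m/2}\ge\sqrt{\ell T'/6}.\tag{11}$$

Fix a coalition $U$. By subadditivity, $f^r(U)=\phi^r(d(U))$. The gap $G^r:=f^r(U)-w^r(U)$ is non-negative, vanishes at the leaves, and by (10) satisfies
$$G^r\le(1+\eta)\mathbb E_p[G]+\eta\nu^r/2.$$
Since $(1+\eta)^{\ell m}\le2$, backward induction gives $G^r\le\eta V^r$.

Now consider an allocation that is stable with penalty $\delta_0$. We have $z^t(N)\ge1=w^t(N)$. Applying stability to $U=\{i:z_i^t>w_i^t\}$ therefore gives $\|z^t-w^t\|_1\le2(\eta V^t+\delta_0)$. By (9) and (10), at each non-leaf node,
$$z^r(N)-\mathbb E_p[z(N)]\ge\frac\eta2\|z^\uparrow-z^\downarrow\|_1\ge\eta\big(\nu^r-2\eta\mathbb E_p[V]-2\delta_0\big).$$
Take expectations and sum over the $\ell m$ periods. The expectation of $V$ at any depth is at most $V^1$, so
$$\delta_0\ge z^1(N)-1\ge\eta V^1-2\eta\ell m(\eta V^1+\delta_0)\ge(\eta V^1-\delta_0)/2.$$
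Thus $\delta_0\ge\eta V^1/3$.

Let $T_\epsilon:=\min\{T,1/\epsilon\}$, and note that $\Lambda=\epsilon\sqrt{T_\epsilon\min\{T_\epsilon,\ln2n\}}$. We have $T'\ge T_\epsilon/4$ and $\ell\ge\min\{T_\epsilon,\ln2n\}/4$. By (11),
$$\delta_0\ge\frac{\Lambda}{30\sqrt6}\ge\frac\Lambda{75}.$$
Finally, $0\le f^r(U)\le1=f^r(N)$, so any allocation in the $\alpha$-core is stable with penalty $\alpha-1$. □

The next example shows that without (A2), instability can accumulate.

**Example 12** (Side bets). There are two players and an odd number $T$ of periods. Each period reveals two signs $X,X'\in\{-1,1\}$. Player 1 pays $1$ at the leaf if most of the signs $X$ are positive, and there are no other costs.

Let $q(\mu,\mu')$ be the distribution with probabilities $(1+\mu X+\mu'X')/4$. Player 1's set is the segment from $q(0,0)$ to $q(\eta,0)$. Player 2's set is the segment from $q(0,0)$ to $q(\eta,\eta/T^2)$. For any $\epsilon>0$, (A1) holds with some $\eta>0$ that does not depend on $T$. Also, $M=1$ and $\sigma(N)\le1/2$.

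Under $q(0,0)$, the conditional expected cost starts at $1/2$ and moves by some multiple $\gamma^rX$ after node $r$. Assign $\gamma^rT^2X'$ of this move to player 1 and $\gamma^r(X-T^2X')$ to player 2, with all payments made at the leaves. Each part has mean zero throughout its owner's set. Hence $f^1(N)\le1/2$.

Bets of this size cannot be enforced. If an allocation is stable with penalty $\delta_0\le1$, then $z_1^t\le2$, $z_2^t\le1$ and $z^t(N)\ge0$, so $|z_2^t|\le2$. By (9), at each non-leaf node,
$$z^r(N)\ge\mathbb E_{q(\eta,0)}[z(N)]-2/T^2.$$
Under $q(\eta,0)$, the cost is incurred with probability tending to one as $T\to\infty$. Thus $z^1(N)\ge1-o(1)$. For every $\epsilon>0$, the least core value is therefore at least $1/2-o(1)$, and so is the total of any sufficient exit fees.

## 6 Application to Newsvendor Games

Retailers with no initial stock order at the root at unit cost $c$. Forecasts are then updated along an arbitrary tree, and demands $d_i^t\in[\underline d_i,\overline d_i]\subset\mathbb R_{\ge0}$ are realized at the leaves. Stock is carried at no further cost. Shortages cost $b$ per unit and leftovers are salvaged at $v$ per unit, where $0\le v<c<b$.

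**Corollary 13.** *Under (A1) and (A2), exit fees of $b\sqrt{\epsilon/2}\,(\overline d_i-\underline d_i)$ suffice, whatever the number of updates and the dependence among demands.*

*Proof.* For every $\pi\in\Pi$, some optimal total order lies in $[\underline d(N),\overline d(N)]$. So (A3) holds, and we may choose $\mathcal K$ so that retailer $i$ owns the same quantity $s_i\in[\underline d_i,\overline d_i]$ at all non-leaf nodes. By complementary slackness, her bill at leaf $t$ is
$$\Psi_i=cs_i+(\lambda^t/\pi^t)(d_i^t-s_i).\tag{12}$$
By (4), $v\le\lambda^t/\pi^t\le b$. The bill thus lies in an interval of length $b(\overline d_i-\underline d_i)$, and $\sigma_i$ is at most half this length. Apply Theorem 7 with $\beta=1$. □

**Example 14** (Complementary demand revealed gradually). Two retailers use the risk measure (10), and $v>0$. A single unit of demand goes to retailer 1 or to retailer 2, according to the majority of an odd number $T\ge3$ of tosses. Together they optimally order exactly one unit and have total risk $c$.

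The strong sequential core is empty, by the argument of Toriello and Uhan (2017, Example 15). Consider a node where the last toss is decisive and retailer 1 owns $s$. Efficiency forces $z_1^\uparrow=z_1^\downarrow$, whereas stability forces $z_1^\downarrow\le-vs$ and $z_1^\uparrow\ge v(1-s)$.

Fix $\epsilon$ and let $T\to\infty$. The largest probability $P$ that a retailer assigns to receiving the demand tends to one, so her stand-alone risk tends to $c$. Efficient cooperation therefore halves the total risk in the limit.

The dual allocation (12) has total risk at least $c+Pv-(1-P)b$. Its excess is thus at least $v-o(1)$, however small $\epsilon$ is. In contrast, for every $T$, the allocation of Theorem 7 has total risk at most $c+b\sqrt{\epsilon/2}$ and is stable with fees of $b\sqrt{\epsilon/2}$ per retailer. For small $\epsilon$ and long horizons, small deposits secure nearly all of a large benefit from cooperation.

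## 7 Conclusions

We asked whether the instability caused by risk aversion accumulates over time. Under Assumption 2, and relative to the players' total bills, its worst-case order stops growing after about $1/\epsilon$ periods. The benefit of cooperation can remain substantial as $\epsilon$ shrinks, so an empty strong sequential core need not be a serious obstacle when information arrives gradually. When efficient risk sharing requires large side bets, this conclusion can fail.

Several questions remain open. Our proofs use a fixed point, and we do not know whether such allocations can be found in polynomial time for general games. We have determined the least core value only up to a constant factor. Finally, (A1) excludes risk measures that can give a scenario probability zero, and these appear to need a different measure of scale.
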